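\documentclass[11pt]{amsart}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\algrbar}{\overline{\mathcal{R}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sim}{\mathcal{S}}
\newcommand{\bigo}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\DeclareMathOperator{\Sum}{Sum}

\begin{document}

\title{Average Consensus in Linear Time with One-Bit Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ anonymous agents that broadcast over a directed, time-varying network, and that know neither their out-degrees nor a bound on~$n$. Charron-Bost and Lambein-Monette showed that such agents can estimate the average of their inputs in a number of rounds linear in~$n$, using randomization and messages of $\bigo{\log\log n}$ bits.

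We show that messages of a single bit are enough. The assumptions are those of their quantized algorithm: the agents start together, the inputs lie in a known interval, and an oblivious adversary chooses a strongly connected graph for each round. Our Monte Carlo algorithm also needs less memory: the dependence on the inverse accuracy drops from quadratic to logarithmic, and the dependence on~$n$ is an additive $\bigo{\log\log n}$ term, over the entire infinite execution. Its convergence time is within a constant factor of the earlier bound in the worst case, and is asymptotically smaller for concentrated inputs: it is quadratic in their mean absolute deviation and only polylogarithmic in the length of the interval. Given a bound $N\ge n$, the agents can moreover decide irrevocably, with one-bit messages, at a cost of $\bigo{n\log N}$ further rounds.
\end{abstract}

\maketitle

\section{Introduction}

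This paper is about the bandwidth needed for \emph{average consensus}. Every agent~$u$ of a set~$V$ of size~$n$ holds an input~$\theta_u$ in a known interval~$[a,b]$, together with an estimate~$x_u$. With probability at least $1-\eta$, all the estimates must eventually stay within~$\varepsilon$ of $\theta:=\frac1n\sum_u\theta_u$. The agents are anonymous and do not know who hears their broadcasts. The links are directed and may change at every round, provided that each communication graph is strongly connected.

Deterministic agents cannot solve this problem~\cite{HT}. Charron-Bost and Lambein-Monette~\cite[Theorem~2]{CL} solved it with a randomized algorithm~$\algrbar$ that converges in
\begin{equation}\label{eq:old}
 \bigo{n\,\frac{(b-a+1)^2}{\varepsilon^2}\log\frac1\eta}
\end{equation}
rounds. For a fixed interval, its messages have $\bigo{\log\log(n/\eta)+\log(1/\varepsilon)}$ bits, and each agent stores $\Theta(\varepsilon^{-2}\log(1/\eta))$ numbers of that length. The capacity required of the links thus grows with both the size of the network and the accuracy. Cutting the messages into pieces is no remedy, since two consecutive pieces may reach different agents and carry no trace of their sender.

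\subsection{Contribution}
Let
\[
 \delta:=\frac1n\sum_{u\in V}|\theta_u-\theta|
\]
be the mean absolute deviation of the inputs, which the agents do not know. Let $p$ be the least positive integer with $2^p>3(b-a)/\varepsilon$; this is the length of an input written with precision~$\varepsilon/3$.

Our main result, Theorem~\ref{theo:main}, is an algorithm with \emph{one-bit messages}. Like~$\algrbar$, it is analyzed for simultaneous starts and an oblivious adversary. With probability at least $1-\eta$, the agents settle on a common estimate within~$\varepsilon$ of~$\theta$ after
\begin{equation}\label{eq:new}
 \bigo{n\left(\frac{\delta^2}{\varepsilon^2}\log\frac1\eta+p\log\frac p\eta\right)}
\end{equation}
rounds, and no agent ever stores more than $\bigo{p+\log\log(n/\eta)}$ bits. This improves on~\cite[Theorem~2]{CL} in three respects.

\begin{description}
\item[Bandwidth] The messages have one bit for all $n$, $\varepsilon$ and~$\eta$. A receiver only needs to know whether some in-neighbor sent a~$1$, and eventually nobody does.
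\item[Memory] The dependence on $1/\varepsilon$ and on $\log(1/\eta)$ is exponentially smaller. As $p-\bigo1$ bits are needed just to hold the answer, the bound is optimal up to a constant factor whenever $p\ge\log\log(n/\eta)$.
\item[Time] Since $\delta\le b-a$, the bound~\eqref{eq:new} never exceeds~\eqref{eq:old} by more than a constant factor. It is much smaller when the interval is a loose one, or is stretched by a few outliers. For $\delta=\bigo\varepsilon$, the dependence on $(b-a)/\varepsilon$ goes from quadratic to polylogarithmic.
\end{description}

The result rests on a general simulation, Theorem~\ref{theo:sim}. With one bit per round and no information about~$n$, the agents can emulate a shared channel that returns the OR of their bits, at a cost of $\bigo n$ rounds per use, and they obtain a constant-factor estimate of~$n$ along the way.

Two ideas are involved. First, the $\log\log n$ bits in a message of~$\algrbar$ serve to describe the order of magnitude of~$n$, and we let elapsed time carry this information. The agents flood rarer and rarer random events for longer and longer periods, so that the floods start to reach everybody at about the time when the events stop occurring.

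Second, clocks must stop if memory is to remain bounded. But an agent of a large network may well believe for a while that the network is small, and stop too early. We therefore let each clock run under a \emph{lease}, which the agents renew for one another with one-bit signals. We prove that renewals come fast enough to keep every clock from losing more than $\bigo n$ rounds, and yet do not echo forever.

\subsection{Related works}
The algorithm~$\algrbar$ estimates sums by minima of exponential variables. This technique goes back to Cohen~\cite{Cohen} and to Mosk-Aoyama and Shah~\cite{MS}. Kuhn, Lynch and Oshman~\cite{KLO} used it for approximate counting in dynamic networks with a known size bound.

One-bit messages in anonymous dynamic networks have recently been studied for deterministic agents and \emph{undirected} graphs. Given a bound $N\ge n$, Blanc, Di~Luna and Viglietta~\cite{BDV} compute the exact frequencies of $p$-bit inputs, and hence their average, in $\bigo{Nnp+Nn^2\log n}$ rounds. Castronuovo, Dennunzio and Margara~\cite{CDM} compute the multiset of inputs in $\bigo{n^3\log n+n^2p}$ rounds, with a known number of leaders and no size bound. Both works count the edges of a cut from its two sides, which requires bidirectional links. We know of no earlier algorithm for the model of~\cite{CL} that combines linear time with a message size independent of~$n$. Table~\ref{table} gives a comparison.

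\begin{table}[ht]
\caption{Average consensus in anonymous dynamic networks, for constant~$\eta$ and $b-a\ge1$. The first algorithm is deterministic and exact on $p$-bit inputs, but needs undirected graphs and a bound~$N\ge n$.}\label{table}
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Time & Message size & Memory\\
\midrule
Ref.~\cite{BDV} & $\bigo{Nnp+Nn^2\log n}$ & $1$ & polynomial\\
$\algrbar$ in~\cite{CL} & $\bigo{n\,4^p}$ & $\bigo{p+\log\log n}$ & $\bigo{4^p(p+\log\log n)}$\\
Theorem~\ref{theo:main} & $\bigo{n(\delta^2/\varepsilon^2+p\log p)}$ & $1$ & $\bigo{p+\log\log n}$\\
\bottomrule
\end{tabular}
\end{table}

Several of our tools are borrowed. Receiving only an OR is the defining feature of the beeping model~\cite{CK}. Estimating a population from the frequency of silent trials is classical on a shared channel~\cite{KN,BKKPW}, and Lucchese et al.~\cite{LVDH} analyze it for bitwise maximum consensus. Locating a mean roughly before refining it is a familiar step in one-bit statistical estimation; see, e.g.,~\cite{LS}. Doubling a guess for the flooding time is standard~\cite{KLO,CDM}. Our clocks are approximate counters in the sense of Morris~\cite{Morris}, in the floating-point form of Cs\H{u}r\"os~\cite{Csuros}. What we add is the leases and their analysis, the simulation built on them, and the resulting bounds for average consensus.

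\subsection{Irrevocable decisions}
Convergence does not tell an agent when its estimate is final. Given $N\ge n$, we show in Theorem~\ref{theo:decision} that the agents can decide and halt, with one-bit messages, within the bound~\eqref{eq:new} plus $\bigo{n\log N}$ rounds. This is incomparable with the deciding algorithm of~\cite[Theorem~3]{CL}, which uses long messages but takes fewer rounds and tolerates asynchronous starts.

\subsection*{Organization}
Section~\ref{sec:prelim} contains the model and the lemmas on flooding and counters. Section~\ref{sec:alg} computes the average on an ideal shared channel, and Section~\ref{sec:onebit} implements that channel with one-bit messages. Section~\ref{sec:decision} adds decisions, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Computation model}
We use the model of~\cite{CL}. All agents start at round~$1$ and run the same code, which may depend on $a$, $b$ and $\varepsilon,\eta\in(0,1/2)$. In round~$t$, each agent broadcasts a message, receives those of its in-neighbors in a directed graph~$G_t$ on~$V$, and updates its state. Every~$G_t$ has all self-loops. The dynamic graph is \emph{continuously strongly connected}, meaning that every~$G_t$ is strongly connected. The adversary is \emph{oblivious}: the graphs are fixed independently of the agents' random choices. An agent \emph{hears~$1$} if at least one of the messages it receives is~$1$.

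Agents have private, independent random oracles. We use them for biased coins, and for one random integer per agent. Both can be obtained by comparing the exponential samples of~\cite{CL} with thresholds. The \emph{memory} of an agent is the number of bits that it keeps from one round to the next, including its estimate. In particular, the round number is not available for free.

\subsection{Directed graphs and dynamic graphs}
In a strongly connected graph, every nonempty proper subset of~$V$ has an incoming edge. Applying this backwards in time gives the usual flooding bound.

\begin{lemma}\label{lemma:flood}
Fix $t$ strongly connected graphs on~$V$ and an agent~$u$. Suppose that, over each of these graphs in turn, every agent sends a bit and replaces it by the OR of the bits received. Then the final bit of~$u$ is the OR of the initial bits of a set of at least $\min\{n,t+1\}$ agents, and this set depends only on~$u$ and the graphs.
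\end{lemma}

We also need a form of flooding in which an agent joins only after $q$ exposures. From a single source this may take $q(n-1)$ rounds. The next lemma shows that, from random sources, the time to reach a given agent does not depend on~$n$.

\begin{lemma}\label{lemma:threshold}
Let $q\ge2$ be an integer and let $G_1,\dots,G_{q^4}$ be fixed strongly connected graphs on~$V$. Let $A_0$ contain each agent independently with probability at least~$\rho$. For $r\ge1$, let $A_r$ consist of~$A_0$ and of the agents~$v$ for which there are at least~$q$ indices $i\le r$ such that $v$ has an in-neighbor in~$G_i$ that belongs to~$A_{i-1}$. Then, for every $u\in V$,
\[
 \Pr\left[A_0\ne\emptyset\text{ and }u\notin A_{q^4}\right]\le q\,e^{-\rho q}.
\]
\end{lemma}

\begin{proof}
The sets $A_r$ increase with~$r$. Without looking at~$A_0$, we construct a set~$U$ of agents, each with a deadline~$d_w\ge0$, such that
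\begin{equation}\label{eq:deadline}
 w\in U\text{ and }w\in A_{d_w}\quad\Longrightarrow\quad u\in A_{q^4}.
\end{equation}
Start with $U=\{u\}$ and $d_u=q^4$, and consider $r=q^4,q^4-1,\dots,1$ in turn. When $r$ is considered, all deadlines are at least~$r$. If $U=V$ or $|U|=q$, stop. Otherwise, select an edge $(v,w)$ of~$G_r$ with $v\notin U$ and $w\in U$. If this is the $q$-th selection of the pair $(v,w)$, add $v$ to~$U$ with $d_v:=r-1$. This preserves~\eqref{eq:deadline}: the $q$ selections have indices in $[r,d_w]$, so $v\in A_{r-1}$ implies $w\in A_{d_w}$.

If we stop with $U=V$, then $A_0\neq\emptyset$ implies $u\in A_{q^4}$. If we stop with $|U|=q$, then $u\in A_{q^4}$ unless $A_0$ misses~$U$, which has probability at most~$e^{-\rho q}$.

If we never stop, we make $q^4$ selections. They involve fewer than~$q$ heads~$w$, and each pair occurs at most $q$ times. Hence some $w\in U$ is selected with at least~$q^2$ distinct tails, at distinct indices that are at most~$d_w$. Form $q$ disjoint groups of $q$ such tails. With probability at least $1-qe^{-\rho q}$, each group meets~$A_0$. In that case $w\in A_{d_w}$, and~\eqref{eq:deadline} applies.
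\end{proof}

\subsection{Approximate counters}
We use two standard inequalities. By Hoeffding's~\cite{Hoeffding}, the mean of $r$ independent $\{0,1\}$-valued variables exceeds its expectation by~$x>0$ or more with probability at most $e^{-2rx^2}$, and likewise from below. By Freedman's~\cite{Freedman}, if a martingale starts at~$0$, has increments bounded by~$\beta$ in absolute value, and has conditional variances summing to at most~$v$, then its absolute value ever reaches~$x>0$ with probability at most $2\exp\left(-x^2/(2v+2\beta x/3)\right)$.

Let $\ell\ge2^{14}$ be a power of two and put $\gamma:=1/(32\ell)$. Set $\Delta(0):=1$. For $2^i\le c<2^{i+1}$, let $\Delta(c)$ be the largest power of two not exceeding $\max\{1,2^i/(\ell+i)^5\}$. A \emph{counter} starts at~$0$. To \emph{tick} it is to add $\Delta(c)$ to its value~$c$ with probability $1/\Delta(c)$.

\begin{lemma}\label{lemma:grid}
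A counter skips no power of two and, for each $k\ge1$, no multiple of~$2^{k-1}$ in $[0,\ell2^k]$. A value $c\ge1$ of a counter can be stored in $\bigo{\log(\ell+\log c)}$ bits.
\end{lemma}

\begin{proof}
On $[2^i,2^{i+1})$ the increment is constant and divides~$2^i$. So no power of two is skipped, and $c$ is always a multiple of~$\Delta(c)$. If $c<\ell2^k$, then $\Delta(c)\le\max\{1,c/\ell^5\}\le2^{k-1}$, so $\Delta(c)$ divides~$2^{k-1}$. Finally, $c$ is determined by~$i$ and the integer $c/\Delta(c)\le4(\ell+i)^5$.
\end{proof}

\begin{lemma}\label{lemma:counter}
Let $C(t)$ be the value of a counter after $t$ ticks, and let $H\ge1$. With probability at least $1-e^{-\ell}H^{-\ell}$,
\[
 |C(t)-t|\le\gamma\max\{t,H\}\qquad\text{for all }t\ge0.
\]
\end{lemma}

\begin{proof}
Fix an integer $K\ge0$, and let $\beta:=2^K/(\ell+K)^5$ and $x:=\gamma2^{K-1}$. Consider the martingale $C(t)-t$ for $t\le2^K$, stopped when $C(t)$ reaches~$2^{K+1}$. If it is stopped, its value is already at least~$x$. Before that, either $\Delta=1$ and its increment is zero, or $\Delta\le\beta$, because $2^i/(\ell+i)^5$ increases with~$i$. The absolute values and the conditional variances of its increments are thus at most~$\beta$. Freedman's inequality gives
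\[
 \Pr\Big[\max_{t\le2^K}|C(t)-t|\ge x\Big]
 \le2\exp\Big(-\frac{x^2}{3\cdot2^K\beta}\Big)
 =2\exp\Big(-\frac{(\ell+K)^5}{12288\,\ell^2}\Big)
 \le2e^{-(\ell+K)^2}.
\]
The sum of these bounds over $K\ge K_0:=\ceil{\log_2H}$ is at most $4e^{-\ell^2-2\ell K_0}\le e^{-\ell}H^{-\ell}$. For a given~$t$, it remains to take the least~$K$ with $2^K\ge\max\{t,H\}$.
\end{proof}

\section{Randomized algorithm on a shared channel}\label{sec:alg}

In this section the agents have two facilities, which the next section will provide. They all know a power of two~$\nu$ with $n\le\nu<16n$. They can also make \emph{queries}: each agent submits a bit, and all learn the OR of the $n$ bits. An agent that has halted submits~$0$.

We call a randomized algorithm for this setting a \emph{protocol}. It is \emph{$(M,Q)$-bounded} if, for every~$\nu$ and whatever answers an agent is given, that agent stores at most $M$ bits besides~$\nu$ and halts with an output after at most $Q\ge1$ queries.

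Our protocol uses one subroutine, $\Sum(w_u,\sigma,\alpha,\zeta)$. Here $w_u\ge0$ is a private weight, and the scale~$\sigma>0$, the accuracy~$\alpha>0$ and the failure probability~$\zeta\in(0,1)$ are common. The subroutine makes $\ceil{32\alpha^{-2}\ln(2/\zeta)}$ queries. In each of them, $u$ independently submits~$1$ with probability $1-e^{-w_u/\sigma}$. If $F$ is the fraction of queries answered~$0$, it returns $-\sigma\ln\max\{F,e^{-2}\}$. This result is stored as the number of answers~$0$.

\begin{lemma}\label{lemma:sum}
Let $W:=\sum_uw_u$. With probability at least $1-\zeta$, the value returned by $\Sum$ is within $\alpha\sigma$ of $\min\{W,2\sigma\}$.
\end{lemma}

\begin{proof}
Each query is answered~$0$ with probability $e^{-W/\sigma}$. By Hoeffding's inequality, $|F-e^{-W/\sigma}|\le\alpha/8$ with probability at least $1-\zeta$. The function $f\mapsto-\sigma\ln\max\{f,e^{-2}\}$ is $8\sigma$-Lipschitz, and it maps $e^{-W/\sigma}$ to $\min\{W,2\sigma\}$.
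\end{proof}

The protocol~$\A$ is given in Algorithm~\ref{alg:a}. It finds a central value~$m$ by binary search, then the order of magnitude~$2^j$ of the deviations from~$m$. Finally, it measures the positive and the negative deviations, with a number of queries adapted to~$j$.

\begin{algorithm}[ht]
\caption{The protocol $\A$ with parameter $\nu$, code for agent $u$}\label{alg:a}
\begin{algorithmic}[1]
\State \textbf{Input:} $y_u:=\floor{3(\theta_u-a)/\varepsilon}\in\{0,\dots,2^p-1\}$
\State $m\gets0$; \ $j\gets0$; \ $\zeta\gets\eta/(32p)$
\For{$i=p-1,\dots,0$}
 \If{$\Sum(\mathbf 1[y_u\ge m+2^i],\nu,1/64,\zeta)\ge\nu/32$}
  \State $m\gets m+2^i$
 \EndIf
\EndFor
\While{$j<p$ and $\Sum(|y_u-m|,2^j\nu,1/4,\zeta)>\frac32\,2^j\nu$}
 \State $j\gets j+1$
\EndWhile
\State $\alpha\gets2^{-j-11}$
\State $\hat W_+\gets\Sum(\max\{y_u-m,0\},2^j\nu,\alpha,\eta/48)$
\State $\hat W_-\gets\Sum(\max\{m-y_u,0\},2^j\nu,\alpha,\eta/48)$
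\State $\hat n\gets\Sum(1,\nu,\alpha,\eta/48)$
\State $\hat y\gets$ the least integer of $[0,2^p)$ closest to $m+(\hat W_+-\hat W_-)/\hat n$, or $m$ if $\hat n=0$
\State Output $a+\varepsilon\hat y/3$, stored as $\hat y$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:a}
The protocol~$\A$ is $(M,Q)$-bounded with $M=\bigo{p+\log\log(2/\eta)}$ and $Q=\bigo{4^p\log(1/\eta)}$. If $n\le\nu<16n$, then with probability at least $1-\eta/8$ all agents output the same value in $[\theta-\varepsilon,\theta+\varepsilon]$ after at most
\[
 R=\bigo{\frac{\delta^2}{\varepsilon^2}\log\frac1\eta+p\log\frac p\eta}
\]
queries.
\end{prop}

\begin{proof}
The two loops make at most $2p$ calls to $\Sum$, of $\bigo{\log(p/\eta)}$ queries each. The last three calls make $\bigo{4^j\log(1/\eta)}$ queries, where $j\le p$. An agent stores a constant number of integers, each at most $2^p$ or the length of one call. This proves the first claim.

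With probability at least $1-2p\zeta-3\eta/48=1-\eta/8$, every call satisfies the conclusion of Lemma~\ref{lemma:sum}, which we now assume. All agents get the same answers, and hence the same output. Let $\bar y$ be the mean of the~$y_u$, and let $d:=\frac1n\sum_u|y_u-\bar y|$. Then $d\le3\delta/\varepsilon+1$.

In the first loop, if the test succeeds, the number of agents with $y_u\ge m+2^i$ is at least $\nu/64\ge n/64$. If it fails, this number is less than $3\nu/64<3n/4$. By induction, after iteration~$i$, at least $n/64$ agents have $y_u\ge m$, and fewer than $3n/4$ have $y_u\ge m+2^i$. So, for the final~$m$, each of the inequalities $y_u\ge m$ and $y_u\le m$ holds for at least $n/64$ agents. All agents in one of these two groups satisfy $|y_u-\bar y|\ge|m-\bar y|$. Hence $|m-\bar y|\le64d$, and
\[
 W:=\sum_u|y_u-m|\le65\,nd.
\]

At the end of the second loop, $W\le2^{j+1}\nu$. This is immediate if $j=p$, and otherwise the last test gives $\min\{W,2^{j+1}\nu\}\le\frac742^j\nu$. If $j>0$, the test made at $j-1$ gives $W>2^{j-1}\nu$. Thus $2^j\le\max\{1,130d\}$, which yields the bound on~$R$.

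Let $W_+$ and $W_-$ be the sums estimated by $\hat W_+$ and~$\hat W_-$. They are at most~$W$, so the truncation in Lemma~\ref{lemma:sum} has no effect, and
\[
 |\hat W_\pm-W_\pm|\le2^{-11}\nu,\qquad|\hat n-n|\le2^{-j-11}\nu.
\]
Put $\mu:=\bar y-m=(W_+-W_-)/n$. We have $|\mu|\le W/n\le2^{j+5}$, so
\[
 |\hat W_+-\hat W_--\mu\hat n|\le2^{-10}\nu+2^{-6}\nu\le\nu/32\le\hat n.
\]
Therefore $m+(\hat W_+-\hat W_-)/\hat n$ is within~$1$ of~$\bar y$, and $|\hat y-\bar y|\le3/2$. Since $\bar y$ is within~$1$ of $3(\theta-a)/\varepsilon$, the output is within~$\varepsilon$ of~$\theta$.
\end{proof}

\section{Quantization to one bit}\label{sec:onebit}

We now turn any $(M,Q)$-bounded protocol~$\PP$ into an algorithm~$\Sim(\PP)$ for dynamic networks. We count the input of an agent among its $M$ bits. Let $h$ and~$\ell$ be the least powers of two such that
\[
 h\ge32\ln(24/\eta),\qquad\ell\ge\max\{2^{14},\,2h+Q+1\}.
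\]
All counters use this~$\ell$. Put $D_0:=\ell$ and $D_{j+1}:=D_j^{10}$.

Rounds are grouped into \emph{steps} of three. The first, second and third rounds of the steps form the \emph{lease}, \emph{size} and \emph{query channels}, respectively. Each channel thus sees a sequence of strongly connected graphs.

\smallskip\noindent\emph{Leases.}
Each agent has a \emph{level}~$\lambda_u$ and two counters, its \emph{timer}~$\tau_u$ and its \emph{clock}~$c_u$. At level~$j$, the clock is allowed to run up to~$D_{j+1}$. On entering level~$j$, the agent resets its timer. It sends~$1$ on the lease channel until the timer reaches~$D_j$, and it ignores that channel until the timer reaches~$3D_j$. From then on, it moves up one level as soon as it hears~$1$. Each agent also draws a \emph{rank} $g_u\ge1$, with
\[
 \Pr[g_u\ge j]=1/D_{j-1}\qquad(j\ge2).
\]
Below its rank, an agent moves up without waiting to hear~$1$.

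\smallskip\noindent\emph{Slots.}
The other two channels are used in \emph{slots}, which are intervals $[z,z+2^k)$ of clock values. When its clock reaches~$z$, the agent initializes a one-bit flag. While its clock is in the first half of the slot, it sends the flag, and sets the flag to~$1$ whenever it hears~$1$. The value of the flag when the clock reaches the midpoint is the agent's \emph{outcome} for the slot. Outside the first halves of its slots, the agent sends~$0$.

\smallskip\noindent\emph{Size channel.}
For $k\ge4$, \emph{phase~$k$} is the clock interval $[h2^k,2h2^k)$, divided into $h$ slots of length~$2^k$. In each of them, the initial flag is~$1$ with probability $1-\exp(-32/2^k)$. The phase is \emph{loud} for an agent if at most $h/2$ of its outcomes are~$0$.

\smallskip\noindent\emph{Query channel.}
At the end of a loud phase~$k$, the agent abandons its current run of~$\PP$, if any, together with the slots of that run. It starts a new run with fresh coins and $\nu=2^{k-4}$. The $r$-th query of this run, for $1\le r\le Q$, uses the slot of length~$2^k$ that begins at $(2h+r)2^k$. The submitted bit is the initial flag, and the outcome is taken as the answer. Note that the run begins with an idle interval of length~$2^k$. The estimate~$x_u$ is the output of the current run, or~$\bot$ if there is none yet.

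\smallskip
Every slot of length~$2^k$ lies in $[2^k,\ell2^k)$. By Lemma~\ref{lemma:grid}, a clock skips neither its endpoints nor its midpoint. Algorithm~\ref{alg:s} puts the pieces together.

\begin{algorithm}[ht]
\caption{The algorithm $\Sim(\PP)$, code for agent $u$}\label{alg:s}
\begin{algorithmic}[1]
\State Draw $g_u$; \ $\lambda_u\gets0$; \ $\tau_u\gets0$; \ $c_u\gets0$; \ $x_u\gets\bot$
\For{each step}
 \State On the lease channel, send $1$ if $\tau_u<D_{\lambda_u}$, and $0$ otherwise.
 \If{$\tau_u<3D_{\lambda_u}$}
  \State Tick $\tau_u$. \Comment{$u$ is \emph{busy}}
 \ElsIf{$u$ has just heard $1$, or $\lambda_u<g_u$}
  \State $\lambda_u\gets\lambda_u+1$; \ $\tau_u\gets0$ \Comment{$u$ is \emph{promoted}}
 \EndIf
 \If{$c_u\ge D_{\lambda_u+1}$}
  \State Send $0$ on the size and query channels. \Comment{$u$ is \emph{paused}}
 \Else
  \State Send and update the flags on the size and query channels, according to $c_u$.
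  \State Tick $c_u$.
  \If{$c_u$ has changed}
   \State Record the outcome of each slot with midpoint $c_u$.
   \State If a loud phase $k$ ends at $c_u$, restart $\PP$ with $\nu=2^{k-4}$.
   \State Initialize the flag of each slot that begins at $c_u$.
  \EndIf
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

For the analysis, we draw all random choices in advance. Each agent has separate, independent sources for its rank, for the ticks of its clock, for the ticks of its timer at each level, for each size slot, and for the run of~$\PP$ with each~$\nu$. We write $c_u(s)$ for the clock of~$u$ after $s$ steps.

We first show that the leases stop all clocks at the same value, and cost little time before that.

\begin{prop}\label{prop:lease}
Let $J:=\max_ug_u$ and $L:=D_{J+1}$. With probability at least $1-\eta/4$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $256\,n\ell\le L\le\max\{\ell,8n/\eta\}^{100}$.
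\item No level ever exceeds~$J$. After step~$2L$, all messages are~$0$, and no variable changes apart from the position within a step.
\item After step~$n$, an agent is paused only if its clock equals~$L$. For all $u$ and~$s$,
\[
 c_u(s)=\min\{L,\,s+e_u(s)\}\qquad\text{with}\qquad|e_u(s)|\le n+\gamma\max\{s,n\}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $H:=\ceil{n^{1/100}}$, and let $j^*$ be the least $j\ge1$ with $D_{j-1}\ge H$. This condition is equivalent to $D_{j+1}\ge n$. We consider five events.

\begin{enumerate}[label=(E\arabic*)]
\item Every clock, as a function of its number of ticks, satisfies the conclusion of Lemma~\ref{lemma:counter}. This fails with probability at most $ne^{-\ell}H^{-\ell}\le e^{-\ell}$.

\item For every level~$j$, every timer satisfies that conclusion with $\max\{H,D_j\}$ in place of~$H$. Since $\max\{H,D_j\}^\ell\ge nD_j$, this fails with probability at most $\sum_je^{-\ell}/D_j\le e^{-\ell}$.

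\item For $j\ge j^*$, apply Lemma~\ref{lemma:threshold} with $q=D_{j-1}^2$, $\rho=1/D_{j-1}$, $A_0=\{u:g_u\ge j\}$, and the graphs of the lease channel in steps $q+1,\dots,q+q^4$. The event is that, for each such~$j$, either $A_0=\emptyset$ or $A_{q^4}=V$. As $n\le D_{j-1}^{100}$, it fails with probability at most $\sum_{j\ge j^*}D_{j-1}^{102}e^{-D_{j-1}}\le2e^{-\ell/2}$.

\item $D_J^2>n$. Let $j\ge1$ be least with $D_j^2>n$. If $j=1$, the event is certain. Otherwise $n\ge D_{j-1}^2$, and $\Pr[J<j]\le\exp(-n/D_{j-1})\le e^{-\ell}$.

\item $D_{J-1}\le\max\{\ell,8n/\eta\}$. The least~$j$ with $D_{j-1}>\max\{\ell,8n/\eta\}$ is at least~$2$, and $\Pr[J\ge j]\le n/D_{j-1}\le\eta/8$.
\end{enumerate}

The failure probabilities add up to at most $5e^{-\ell/2}+\eta/8\le\eta/4$. Assume that the five events hold. Since $L=D_J^{10}=D_{J-1}^{100}$, item~(i) follows from (E4) and~(E5). In particular $D_{J+1}\ge n$, so $J\ge j^*$.

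\smallskip\noindent\emph{Renewals are fast.}
We claim that
\begin{equation}\label{eq:renew}
 \text{for $j^*\le j\le J$, every agent has reached level $j$ by the end of step $D_j/2$.}
\end{equation}
Write $D:=D_{j-1}$ and $q:=D^2$. By~(E2), an agent is busy for at most $4\max\{H,D_i\}\le4D$ steps at each level $i<j$. Hence, as long as it has not reached level~$j$, it has been busy or promoted in fewer than $j(4D+1)\le q$ steps. Now an agent is busy or promoted in every step in which it hears~$1$ on the lease channel, and in every step that it begins below its rank. Therefore, an agent of rank at least~$j$ reaches level~$j$ by step~$q$, and any agent has reached level~$j$ once it has heard~$1$ in $q$ steps.

Moreover, by~(E2), a timer at level~$j$ is still below~$D_j$ after $D_j/2$ ticks. So an agent that has reached level~$j$ sends~$1$ in every later step up to step~$D_j/2$. We have $q+q^4=D^2+D^8\le D_j/2$. By induction on $r\le q^4$, every agent of the set~$A_r$ in~(E3) has thus reached level~$j$ by the end of step $q+r$. As $j\le J$, the set~$A_0$ is not empty, and (E3) gives~\eqref{eq:renew}.

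\smallskip\noindent\emph{Renewals end.}
Every agent enters level~$J$ by step~$D_J/2$. By~(E2), its timer at that level is at least~$D_J$ after $3D_J/2$ ticks, and is below~$3D_J$ after $2D_J$ ticks. Hence no agent leaves level~$J$ up to step~$2D_J$, and no agent at level~$J$ sends~$1$ on the lease channel after that step. A first promotion beyond~$J$ would thus take place in a step where nobody sends~$1$ on this channel. This is impossible, as no rank exceeds~$J$.

\smallskip\noindent\emph{Pauses are short.}
Let $j^*\le j<J$ and $D_j/2<s\le D_{j+1}/2$. In step~$s$, every level is at least~$j$ by~\eqref{eq:renew}, and every clock is below~$D_{j+1}$ by~(E1). So nobody is paused. For $s>D_J/2$, all levels equal~$J$, and an agent is paused exactly when its clock equals~$L$.

There remain the steps $s\le D_{j^*}/2$. If $j^*=1$, all clocks are then below~$D_1$ by~(E1), and nobody is paused. If $j^*>1$, then $D_{j^*}<n$ by the minimality of~$j^*$. In both cases, a clock misses ticks before reaching~$L$ only during the first $n$ steps. Together with (E1) and $H\le n$, this proves~(iii). It follows that all clocks equal~$L$ after step~$2L$. By then all timers have stopped as well, which completes the proof of~(ii).
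\end{proof}

Say that the clocks are \emph{$k$-aligned} if $|e_u(s)|\le2^k/8$ for all~$u$ and all $s\le2\ell2^k$, and no agent is ever paused with its clock in $[2^k,L)$. Let $k_0\ge4$ be the least integer with $2^{k_0}\ge16n$. Item~(iii) implies that the clocks are $k$-aligned for every $k\ge k_0$. Indeed, $n+2\gamma\ell2^k\le2^k/8$, and during the first $n$ steps all clocks are below~$2^k$.

\begin{lemma}\label{lemma:slot}
Suppose that the clocks are $k$-aligned, and that all agents use the whole slot $[z,z+2^k)$ on the same channel, with $z+2^k\le L$.
\begin{enumerate}[label=(\roman*)]
\item In each of the $2^k/4$ steps $s+1$ with $z+2^k/8\le s<z+3\cdot2^k/8$, all agents are in the first half of the slot and none is paused.
\item Suppose further that $k\ge k_0$, and that no agent sends~$1$ on this channel while its clock is in $[z-2^k/4,z)$. Then the outcome of every agent is the OR of the $n$ initial flags.
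\end{enumerate}
\end{lemma}

\begin{proof}
Recall that the slot lies in $[2^k,\ell2^k)$. Item~(i) is immediate from the definition of alignment. If some initial flag is~$1$, then (ii) follows from~(i) and Lemma~\ref{lemma:flood}, since $2^k/4\ge n$ and flags never decrease within a slot.

Suppose that all initial flags are~$0$, and that some agent~$u$ is the first to hear~$1$ in the first half of the slot. This happens within the first $2\ell2^k$ steps, because all clocks have left the slot by then. The clock of the sender is thus within $2^k/4$ of that of~$u$, and lies in $[z-2^k/4,z+3\cdot2^k/4)$. In this range, an agent sends~$1$ only if it is in the first half of the slot and its flag is already~$1$. This contradicts the choice of~$u$.
\end{proof}

Let $Z_k$ be the number of slots of phase~$k$ in which all $n$ initial flags are~$0$. It is defined by the coins drawn in advance, whether or not the phase is executed.

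\begin{lemma}\label{lemma:size}
With probability at least $1-\eta/8$, we have $Z_{k_0}\le h/2$, and $Z_k>h/2$ for all $k\ge k_0+4$.
\end{lemma}

\begin{proof}
The variable $Z_k$ is binomial with parameters $h$ and $e^{-\xi_k}$, where $\xi_k:=32n/2^k$. We have $1<\xi_{k_0}\le2$ and $1/2-1/e>1/8$, so Hoeffding's inequality gives $\Pr[Z_{k_0}>h/2]\le e^{-h/32}$. For $k=k_0+3+i$ with $i\ge1$, a slot contains an initial flag~$1$ with probability at most $\xi_k\le2^{-2-i}$. Hence
\[
 \Pr[Z_k\le h/2]\le2^h\xi_k^{h/2}\le2^{-ih/2}.
\]
All these bounds add up to at most $3e^{-h/32}\le\eta/8$.
\end{proof}

\begin{theo}\label{theo:sim}
Let $\PP$ be an $(M,Q)$-bounded protocol and let $\eta\in(0,1/2)$. Fix the inputs of $n$ agents and a set of correct output vectors. Suppose that, for each power of two $\nu\in[n,16n)$, the protocol halts with correct outputs within $R$ queries with probability at least $1-\eta/8$. Then, in any continuously strongly connected network with simultaneous starts and an oblivious adversary, the one-bit algorithm~$\Sim(\PP)$ has the following properties with probability at least $1-\eta$.
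\begin{enumerate}[label=(\roman*)]
\item The outputs are correct and constant after $\bigo{n(R+\log(1/\eta))}$ rounds.
\item At all times, every agent uses $\bigo{M+\log(Q+\log(n/\eta))}$ bits of memory.
\item After a number of rounds polynomial in $nQ/\eta$, all messages are~$0$.
\end{enumerate}
\end{theo}

\begin{proof}
The powers of two in $[n,16n)$ are the four numbers $2^{k-4}$ with $k_0\le k\le k_0+3$. For each of them, consider the run of~$\PP$ on a true shared channel, with the coins drawn in advance for this value of~$\nu$. With probability at least $1-4\eta/8-\eta/4-\eta/8\ge1-\eta$, these four runs succeed, and the conclusions of Proposition~\ref{prop:lease} and Lemma~\ref{lemma:size} hold. We assume this.

Since $L$ is a power of two and $L\ge256n\ell>\ell2^{k_0+3}$, all agents complete the same phases, including those up to $k_0+3$, and stop at the end of a phase. A slot of phase~$k$ is preceded by a slot of length at least~$2^{k-1}$, or by no slot at all. In either case, agents send~$0$ on the size channel during the $2^k/4$ clock values that precede it. By Lemma~\ref{lemma:slot}, in every executed phase $k\ge k_0$, each agent counts exactly $Z_k$ outcomes~$0$. By Lemma~\ref{lemma:size}, all agents therefore have the same last loud phase~$k^*$, and $k_0\le k^*\le k_0+3$.

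So every agent starts its last run of~$\PP$ at clock value $2h2^{k^*}$, with $\nu=2^{k^*-4}$. All slots of this run end by $\ell2^{k^*}\le L$. The first is preceded by the idle interval, and each other one by the second half of a slot. By Lemma~\ref{lemma:slot} and induction on the queries, every answer is the true OR. The run thus coincides with the one on the shared channel. By alignment, its $r$-th query is answered everywhere within $(2h+r+1)2^{k^*}$ steps, which is fewer than $768\,n(2h+r+1)$ rounds. This proves~(i).

Besides its input and the state of~$\PP$, an agent stores a few flags, two counters with values at most~$L$, its rank and level, the exponent~$k$ of its current run, and tallies bounded by~$\ell$. The rank, the level and the exponent are at most $\log_2L=\bigo{\log(\ell n/\eta)}$. Since $\ell=\bigo{Q+\log(1/\eta)}$, Lemma~\ref{lemma:grid} gives~(ii). Item~(iii) follows from Proposition~\ref{prop:lease}, items (i) and~(ii).
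\end{proof}

Theorem~\ref{theo:sim} and Proposition~\ref{prop:a} together give our main result.

\begin{theo}\label{theo:main}
Let $\varepsilon,\eta\in(0,1/2)$, and let the inputs lie in a known interval $[a,b]$. In any continuously strongly connected network with simultaneous starts and an oblivious adversary, the algorithm $\Sim(\A)$ uses one-bit messages and, with probability at least $1-\eta$:
\begin{enumerate}[label=(\roman*)]
\item all estimates are equal, constant, and within~$\varepsilon$ of~$\theta$ after
\[
 \bigo{n\left(\frac{\delta^2}{\varepsilon^2}\log\frac1\eta+p\log\frac p\eta\right)}
\]
rounds;
\item every agent uses $\bigo{p+\log\log(n/\eta)}$ bits of memory throughout the execution;
\item all messages are eventually~$0$.
\end{enumerate}
The hidden constants are absolute.
\end{theo}

Theorem~\ref{theo:sim} applies to other aggregates too. For instance, the single call $\Sum(1,\nu,\varepsilon/16,\eta/8)$ estimates~$n$ with relative error~$\varepsilon$. Under the same assumptions on the network, this gives approximate counting in $\bigo{n\varepsilon^{-2}\log(1/\eta)}$ rounds, with one-bit messages and no size bound.

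The proof uses the obliviousness of the adversary only in~(E3). If the leases are removed and the clocks never pause, all the remaining events depend on the coins alone. Item~(i) of Theorem~\ref{theo:main} then holds even against an adversary that sees all the coins, but the memory grows with the round number~$t$ as $\log\log t$.

\section{Decision}\label{sec:decision}

We now require each agent to \emph{decide}: it writes an estimate once and for all, and halts. As in~\cite{CL}, we give the agents a bound $N\ge n$. The idea is that, with slightly longer phases, every phase up to~$k_0$ is loud for every agent. A phase that is not loud then certifies that the current run of~$\A$ can be trusted.

The algorithm $\Sim_{\mathcal D}$ is obtained from $\Sim(\A)$ by three changes.
\begin{enumerate}
\item The parameter $h$ is the least power of two with $h\ge32\ln(24N^2/\eta)$, and $\ell$ is defined from~$h$ as before.
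\item There are no leases, and the clock is ticked in every step.
\item At the end of its first phase that is not loud, an agent \emph{closes} the size channel: it sends only~$0$ there, and never restarts~$\A$. Once it has closed the channel and its current run has halted, it decides on the output of that run and stops. A stopped agent sends~$0$.
\end{enumerate}

\begin{theo}\label{theo:decision}
Under the assumptions of Theorem~\ref{theo:main}, suppose that the agents know $N\ge n$. The algorithm $\Sim_{\mathcal D}$ uses one-bit messages and, with probability at least $1-\eta$, all agents decide on the same value in $[\theta-\varepsilon,\theta+\varepsilon]$ within
\[
 \bigo{n\left(\frac{\delta^2}{\varepsilon^2}\log\frac1\eta+p\log\frac p\eta+\log N\right)}
\]
rounds, using $\bigo{p+\log\log(N/\eta)}$ bits of memory each.
\end{theo}

\begin{proof}
For the analysis, let the clocks of stopped agents keep running, and put $L:=\infty$. By Lemma~\ref{lemma:counter} with $H=1$, the clocks are $k$-aligned for \emph{all} $k\ge4$, except with probability $ne^{-\ell}\le\eta/24$.

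Fix an agent~$u$ and a phase $k<k_0$, so that $n>2^k/16$. For each slot of the phase, apply Lemma~\ref{lemma:flood} to the steps listed in Lemma~\ref{lemma:slot}(i). We obtain a set of at least $\min\{n,2^k/4\}\ge2^k/16$ agents, determined by the dynamic graph. When the clocks are aligned, the outcome of~$u$ can be~$0$ only if all initial flags in this set are~$0$. The latter event has probability at most~$e^{-2}$, independently for the $h$ slots. By Hoeffding's inequality, it occurs in more than $h/2$ slots with probability at most~$e^{-h/32}$. There are $n(k_0-4)\le N^2$ pairs $(u,k)$. So, except with further probability $\eta/24$, every phase $k<k_0$ is loud for every agent.

Assume in addition that the conclusion of Lemma~\ref{lemma:size} holds, and that the four runs of~$\A$ considered in the proof of Theorem~\ref{theo:sim} succeed. The total failure probability is at most $\eta/12+\eta/8+\eta/2<\eta$.

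All agents then enter phase~$k_0$ with the size channel open. By Lemmas~\ref{lemma:slot} and~\ref{lemma:size}, they all close it at the end of the same phase $k^*+1$, with $k_0\le k^*\le k_0+3$. As in Theorem~\ref{theo:sim}, the run started at the end of phase~$k^*$ coincides with the run on the shared channel. An agent stops only after the midpoint of the last slot on each channel, and these last slots are the same for all agents, so stopping affects no outcome. With $R$ as in Proposition~\ref{prop:a}, every agent thus decides on the common output of this run within $\bigo{(h+R)2^{k^*}}=\bigo{n(h+R)}$ rounds. Until then its clock is $\bigo{n\ell}$, and the memory bound follows from Lemma~\ref{lemma:grid}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the model of~\cite{CL}, linear-time average consensus needs only one bit per agent and per round. The memory required is, up to a constant factor, the length of the answer plus $\log\log(n/\eta)$, and the time depends mainly on the actual dispersion of the inputs.

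The method has limits. Its constants are large, and we have not tried to reduce them. When $\delta$ is comparable to $b-a+1$, its time bound has the same order as that of~$\algrbar$. Since the length of the floods is tied to~$n$, it does not run faster on networks of small diameter, whereas $\algrbar$ does. We leave open whether the $\log\log n$ term in the memory is necessary, and whether the same bounds can be achieved with asynchronous starts.

\end{document}
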